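# Short Windows and the $L_1$ Large Sieve

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the constant in the $L_1$ large sieve inequality of Donoho and Logan can be lowered when the window is $s$ Nyquist intervals long. For $0<s<2$, their constant is best possible exactly when $1/s$ is an integer. As $s\to0$, the largest possible relative improvement is $\frac{\pi^2}{12}s^4R(1/s)+O(s^{21/5})$, where $R$ is an explicit periodic function with a cusp at every rational number. We also find the best constant exactly on a short interval to the left of each point $s=1/m$, $m=1,2,\dots$

**Key Words and Phrases.** Large Sieve. Bandlimited Functions. Best Constants. Oversampling. Sturmian Sequences.

## 1 Introduction

Let $B_1(\Omega)$ be the space of integrable functions whose Fourier transforms vanish outside $[-\Omega,\Omega]$. In their work on signal recovery, Donoho and Logan [5, Theorem 7] found an $L_1$ counterpart of the large sieve [10]. If $\mu$ is a positive measure, $f\in B_1(\Omega)$, and $\Omega\delta<2\pi$, then

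$$\int|f|\,d\mu\le\frac{\Omega/2}{\sin(\Omega\delta/2)}\Big(\sup_t\mu[t,t+\delta]\Big)\int|f|.\tag{1}$$

Put $s=\Omega\delta/\pi$, the length of the window in Nyquist intervals. By scaling, the best constant in such an inequality has the form $\Lambda(s)/\delta$. Thus (1) says that

$$\Delta(s)\equiv M(s)-\Lambda(s)\ge0,\qquad M(s)=\frac{\pi s/2}{\sin(\pi s/2)}.$$

The proof of (1) writes $f$ as a convolution with a boxcar of length $\delta$. For $s<1$, no other kernel gives a better constant in that argument [5, Lemma 11]. Later work has widened the scope of the method. Husain and Littmann [8] treat windows of any length, as well as several variables. There are versions for model spaces [3] and time-frequency spaces [1], and Littmann [9] solved the corresponding kernel problem in $L_2$. We know of no improvement on (1) for $s\le1$.

The best kernel, however, need not give the best constant. We show that $\Delta(s)=0$ only when $1/s$ is an integer. Our main result is that

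$$\Delta(s)=\frac{\pi^2}{12}\,s^4R(1/s)+O(s^{21/5})\qquad(s\to0),\tag{2}$$

where, with braces denoting fractional parts,

$$R(\theta)=\sum_{l=1}^\infty\frac{\{l\theta\}(1-\{l\theta\})}{l^2}.$$

So the room for improvement in (1) depends on the arithmetic of the oversampling ratio $1/s$.

The reason is that near equality in (1) makes two demands on $f$. Its zeros should be one Nyquist interval apart, and the gaps between them should be multiples of $\delta$. When the demands conflict, an asymptotically optimal compromise is to round the zeros of a sine wave to the lattice $\delta\mathbf Z$. The gaps then follow a Sturmian pattern, and $R$ measures the cost of the rounding.

When $s$ is slightly smaller than $1/m$, it is better to keep the sine wave, and we can then compute $\Lambda(s)$ exactly. For example, the constant $\Omega/2$ which (1) gives at $s=1$ remains valid, and best possible, for slightly shorter windows. We do not obtain a closed form for general $s$.

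Section 2 gives some reductions and two consequences of (2). Section 3 analyzes what is lost in the proof of (1). Section 4 constructs the example behind (2), section 5 proves its optimality, and section 6 gives the exact values. Constants implied by $O$, $\ll$ and $\gg$ are absolute unless a subscript indicates otherwise.

## 2 Windows and Sampling

### 2.1 Separated Points

Call a set $X$ *$\delta$-separated* if its distinct points are at least $\delta$ apart. The following elementary facts are proved in the appendix.

**Lemma 1** *(i) $\Lambda(s)$ is nondecreasing and $\Lambda(s)/s$ is nonincreasing. In particular, $\Lambda$ is continuous.*

*(ii) $\Lambda(s)$ is the supremum of $\delta\sum_{x\in X}|f(x)|$ over finite $\delta$-separated sets $X$ and real $f\in B_1(\Omega)$ with $\|f\|_1=1$.*

*(iii) Let $f\ne0$ be a finite exponential sum with frequencies in $[-\Omega,\Omega]$, and let $|f|$ and $\mu$ have period $q$. For every $\Omega'>\Omega$ there is $F\in B_1(\Omega')$ with*

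$$\int|F|\,d\mu\Big/\int|F|=\int_{[0,q)}|f|\,d\mu\Big/\int_0^q|f|.$$

Periodic examples therefore give lower bounds for $\Lambda$. Take $f(t)=\cos\pi t$, so that $s=\delta$, and suppose $m\delta\le1$. Place $m$ points with spacing $\delta$ symmetrically about each integer. The resulting set is $\delta$-separated, and the sum of $|f|$ over each cluster is $\sin(\pi m\delta/2)/\sin(\pi\delta/2)$. Hence

$$\Lambda(s)\ge M(s)\sin(\pi ms/2),\qquad ms\le1.\tag{3}$$

In the other direction, (iii) shows that every upper bound for $\Lambda$ applies to trigonometric polynomials. For $n$ consecutive integer frequencies and period 1, one takes $s=(n-1)\delta$.

### 2.2 Uniform Oversampling

Let $\Lambda_0(s)$ be the best constant in the Plancherel–Pólya inequality

$$\delta\sum_{n\in\mathbf Z}|f(n\delta)|\le\Lambda_0(s)\int|f|,\qquad f\in B_1(\Omega).$$

By Lemma 1, $\Lambda_0\le\Lambda$. Theorem 8 below bounds $\Lambda_0$ from below, and Theorem 9 bounds $\Lambda$ from above. Together they give (2), in the following stronger form.

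**Corollary 2** *As $s\to0$, both $\Lambda(s)$ and $\Lambda_0(s)$ are equal to*

$$\frac{\pi s/2}{\sin(\pi s/2)}-\frac{\pi^2}{12}s^4R(1/s)+O(s^{21/5}).$$

To this order, no measure is worse than a uniform train of point masses.

### 2.3 Rational Ratios

The function $R$ is continuous, has period 1, satisfies $0\le R\le\pi^2/24$, and vanishes only at the integers. Up to sign and an additive constant, it is the series of Bernoulli functions studied in [2] in connection with the autocorrelation of the fractional part. At a reduced fraction $p/q$ it has a cusp:

$$R(p/q+\epsilon)=R(p/q)+\frac{|\epsilon|}{q}\log\frac1{|\epsilon|}+O_q(|\epsilon|)\qquad(\epsilon\to0).\tag{4}$$

Expansions of this kind are in [2]; a short proof is included in the appendix.

By (2), the continuous functions $m^4\Delta(1/(m+\theta))$ converge to $\pi^2R(\theta)/12$, uniformly on $[0,1]$. By (4), every rational is a strict local minimum of the limit. This gives

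**Corollary 3** *For each rational $\theta\in(0,1)$ and all sufficiently large $m$, $\Delta$ has a local minimum at a point $1/(m+\theta_m)$, where $\theta_m\to\theta$. In particular, the number of local minima of $\Delta$ in $[1/(m+1),1/m]$ tends to infinity with $m$.*

## 3 Loss in the Boxcar Argument

**Theorem 4** *For $0<s<2$, the constant in (1) is best possible if and only if $1/s$ is an integer. For $0<s\le1$,*

$$\Delta(s)\gg s^4\operatorname{dist}(1/s,\mathbf Z)^2.\tag{5}$$

The proof uses an identity for the loss in (1) and three lemmas, all of which are needed again later. From now on $\Omega=\pi$, so that $s=\delta$. Except where stated, $\delta\le1$.

Following [5, Lemma 9], expand the reciprocal of the transform of the boxcar:

$$h(\omega)=\frac{\omega\delta/2}{\sin(\omega\delta/2)}=\sum_{l\in\mathbf Z}(-1)^lh_le^{il\omega},\qquad|\omega|\le\pi.$$

Then $h_0\ge1$ and $\sum h_l=h(\pi)=M$, where $M=M(\delta)$. Two integrations by parts give

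$$h_l=\frac1{\pi l^2}\int_0^\pi h''(\omega)\big(1-(-1)^l\cos l\omega\big)\,d\omega,\qquad l\ne0.$$

Since $x/\sin x=1+x^2/6+\cdots$ has nonnegative Taylor coefficients,

$$\frac{\delta^2}{12l^2}\le h_l\le\frac{\delta^2}{12l^2}\big(1+O(\delta^2)\big),\qquad l\ne0.\tag{6}$$

For a function $p$ on $[-\pi,\pi]$, let $T_pf$ have Fourier transform $p\hat f$. Put $u=T_hf$, and call $I_x=[x-\delta/2,x+\delta/2]$ the *cell* of $x$. Then

$$u(t)=\sum_l(-1)^lh_lf(t+l),\qquad\delta f(x)=\int_{I_x}u.\tag{7}$$

Fix a real $f\in B_1(\pi)$ with $\|f\|_1=1$, and a finite $\delta$-separated set $X$. We discard any points of $X$ at which $f$ vanishes. By (7), $1\le\|u\|_1\le M$. By Lemma 1, $\Delta(\delta)$ is the infimum, over such $f$ and $X$, of the loss

$$\mathcal L=M-\delta\sum_{x\in X}|f(x)|=\mathcal L_1+\mathcal L_2,$$

where

$$\mathcal L_1=M-\|u\|_1,\qquad\mathcal L_2=\|u\|_1-\sum_{x\in X}\Big|\int_{I_x}u\Big|.$$

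The cells do not overlap, so $\mathcal L_2\ge0$. To describe $\mathcal L_1$, let $\sigma=\operatorname{sgn}u$ and $w_l=(1+l^2)^{-1}$, and put

$$d_l(t)=|f(t+l)|-(-1)^l\sigma(t)f(t+l)\ge0,\qquad E_l=\int d_l,\qquad E=\sum_lw_lE_l.$$

By (6) and (7),

$$\mathcal L_1=\sum_lh_lE_l\ge\delta^2E/12.\tag{8}$$

We shall show that when $E$ is small, $u$ is locally close to a sine wave over most of its mass. Define

$$H(t)=\sum_lw_l|f(t+l)|,\qquad\gamma_n=\min_{[n,n+2]}H,\qquad\epsilon_n=\int_n^{n+2}\sum_lw_ld_l,\qquad n\in\mathbf Z.$$

Then $\sum\epsilon_n=2E$. Also $\gamma_n>0$, by the sampling theorem.

**Lemma 5** *Let $p\in C^2[-\pi,\pi]$ satisfy $p(\pi)=p(-\pi)$. Then*

$$\Big|\int\sigma\,T_pf-p(\pi)\Big|\ll\|p\|_{C^2}E.\tag{9}$$

*If $p(\pm\pi)=0$, then*

$$|T_pf(t)|\ll\|p\|_{C^2}\gamma_n,\qquad|t-n|\le4.\tag{10}$$

**Proof.** We use the classical representation of a multiplier by translates; see [4, Chapter 11]. The Fourier series of $p$ gives $T_pf=\sum(-1)^lb_lf(\cdot+l)$, where $|b_l|\ll\|p\|_{C^2}w_l$ and $\sum b_l=p(\pi)$. Thus $\int\sigma T_pf=\sum b_l(1-E_l)$, which proves (9). The same representation gives $|T_pf|\ll\|p\|_{C^2}H$.

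Now let $p(\pm\pi)=0$, and choose $y\in[n,n+2]$ with $H(y)=\gamma_n$. Apply the last bound at the point $y$ to the multiplier $p(\omega)e^{i\omega(t-y)}$, which also vanishes at $\pm\pi$. This proves (10). ∎

Put $A=|u'+i\pi u|$ and $g=u''+\pi^2u$. The derivative of $(u'+i\pi u)e^{-i\pi t}$ is $ge^{-i\pi t}$, so $|A'|\le|g|$ almost everywhere. Let $S_y$ solve $S''+\pi^2S=0$, with the same value and slope as $u$ at $y$. It is a sine wave of amplitude $A(y)/\pi$, and

$$u(t)-S_y(t)=\frac1\pi\int_y^t\sin\pi(t-\tau)\,g(\tau)\,d\tau.\tag{11}$$

By (10), $|g|\ll\gamma_n$ on $J_n=[n-4,n+4]$. Also $\|h-M\|_{C^2}\ll\delta^2$. Hence, for $y\in J_n$,

$$\|u-S_y\|_{C^2(J_n)}+|A(y)-A(n)|\ll\gamma_n,\qquad\|u-Mf\|_{C^1(J_n)}\ll\delta^2\gamma_n.\tag{12}$$

**Lemma 6** *For every $n$,*

$$\gamma_n^2\ll\epsilon_n\big(A(n)+\gamma_n\big).\tag{13}$$

*Consequently*

$$\Gamma\equiv\sum_n\gamma_n\ll\sqrt E\ll\sqrt{\mathcal L}/\delta.\tag{14}$$

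**Proof.** For (13) we may suppose $\gamma_n>2\epsilon_n$. Let $I=[n,n+2]$ and $v=\sum(-1)^lw_lf(\cdot+l)$. Since $\sum w_ld_l=H-\sigma v$,

$$H-|v|\ge0,\qquad\int_I(H-|v|)\le\epsilon_n.\tag{15}$$

We claim that $v$ has a zero in $I$. Otherwise, for $t\in[n,n+1]$,

$$|v(t)|+|v(t+1)|=|v(t)+v(t+1)|\le\sum_l|w_l-w_{l-1}|\,|f(t+l)|\le\tfrac37\big(H(t)+H(t+1)\big),$$

because neighboring weights have ratio at most $5/2$. Then (15) gives $\epsilon_n\ge\frac47\int_IH\ge\gamma_n$, a contradiction.

Next we bound the slope of $H-|v|$. The multiplier defining $v$ is $\pi\cosh\omega/\sinh\pi$, so (10) applies to $v-M^{-1}\pi\coth(\pi)\,u$. With (12), this gives $|v|\ll A(n)+\gamma_n$ on $I$. By (15), $\int_IH\ll A(n)+\gamma_n$ as well. Now $f'$ is the convolution of $f$ with a fixed Schwartz function. Thus for $t\in I$,

$$\sum_lw_l|f'(t+l)|\ll\int\frac{|f(y)|\,dy}{1+(y-n)^2}\ll\int_IH.$$

So $H-|v|$ has a Lipschitz constant $K\ll A(n)+\gamma_n$ on $I$.

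At the zero of $v$ we have $H-|v|\ge\gamma_n$. Hence $H-|v|\ge\gamma_n/2$ on a subinterval of $I$ of length $\min(1,\gamma_n/2K)$. By (15) and $\gamma_n>2\epsilon_n$, this length is less than 1, and $\gamma_n^2\le4K\epsilon_n$. This proves (13).

Finally, $\sum\gamma_n\le\int H\ll1$. By (12) and Bernstein's inequality, $\sum A(n)\ll\|u'\|_1+\|u\|_1+\Gamma\ll1$. Now (14) follows from (13), Cauchy–Schwarz and (8). ∎

Call $n$ *regular* if $\gamma_n\le\eta_0A(n)$, where $\eta_0$ is a small absolute constant. Call a real zero $z$ of $u$ regular if $n=\lfloor z\rfloor$ is regular, and then write $\gamma(z)=\gamma_n$ and $a(z)=|u'(z)|$. Let $z^+$ be the next zero, and call $P(z)=(z,z^+)$ the *arch* of $z$.

Compare $u$ with $S_z(t)=u'(z)\sin\pi(t-z)/\pi$ by means of (12). If $\eta_0$ is small enough, every regular zero has the following properties.

(a) $a(z)$ is comparable to $A(n)$. The zeros $z$ and $z^+$, and the zero on either side of this pair, are simple. The three gaps between them are $1+O(\gamma(z)/a(z))$, and lie in $[0.9,1.1]$.

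(b) $\int_{P(z)}|u|=2a(z)/\pi^2+O(\gamma(z))$.

(c) $|u(t)|\gg a(z)\operatorname{dist}(t,\{z,z^+\})$ on $P^*(z)=[z-\frac34,z^++\frac34]$.

(d) If an interval of length at most 1 meets $P(z)$ and is not contained in $P^*(z)$, then the integral of $u$ over it has the sign opposite to that of $u$ on $P(z)$.

To see (d), note that such an interval contains $[z-\frac34,z]$ and lies in $[z-1,z+\frac14]$, or else does the corresponding thing at $z^+$.

Let $U(z)$ be the union of those cells $I_x$, $x\in X$, which meet $P(z)$ and for which $f(x)$ has the sign of $u$ on $P(z)$. Let $N(z)$ be their number, and put

$$\ell(z)=\int_{U(z)\triangle P(z)}|u|.$$

By (7) and (d), $U(z)\subset P^*(z)$.

**Lemma 7** *For each regular zero,*

$$a(z)\big(z^+-z-N(z)\delta\big)^2\ll\ell(z).\tag{16}$$

*With sums taken over the regular zeros,*

$$\sum\ell(z)\le\mathcal L_2,\qquad\frac{\pi^2}2-O(\Gamma)\le\sum a(z)\ll1.\tag{17}$$

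**Proof.** The set $U(z)\triangle P(z)$ lies in $P^*(z)$ and has measure at least $|z^+-z-N(z)\delta|$. So (16) follows from (c).

Let $U_\pm$ be the union of the cells with $\pm f(x)>0$. Then

$$\mathcal L_2=\int_{U_+\triangle\{u>0\}}|u|+\int_{U_-\triangle\{u<0\}}|u|.$$

If $u>0$ on $P(z)$, then $u\le0$ on the rest of $P^*(z)$. Hence $U(z)\triangle P(z)$ lies in $U_+\triangle\{u>0\}$, and no cell of $U(z)$ meets another positive arch. The sets $U(z)\triangle P(z)$ belonging to different positive arches are therefore disjoint up to measure zero. Negative arches are treated alike, and the first part of (17) follows.

If $n-2$, $n-1$ and $n$ are all regular, comparison with $S_n$ shows that almost every point of $[n,n+1]$ lies in the arch of a regular zero. If one of them, say $n'$, is not regular, then $|u|\ll\gamma_{n'}$ on $[n,n+1]$. So the arches of regular zeros carry all but $O(\Gamma)$ of $\|u\|_1$. Now sum (b), noting that a unit interval contains at most two regular zeros. ∎

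**Proof of Theorem 4.** If $s=1/m$, then (3) gives $\Lambda(s)=M(s)$. If $1<s<2$, Lemma 1 gives $\Lambda(s)\le s\Lambda(1)=\pi s/2<M(s)$. It remains to prove (5).

Put $D=\delta\operatorname{dist}(1/\delta,\mathbf Z)\le1$. For each regular zero, (a) and (16) give

$$D\,a(z)\le|1-N(z)\delta|\,a(z)\ll\gamma(z)+\sqrt{a(z)\ell(z)}.$$

Sum over $z$, and use (17), Cauchy–Schwarz and (14). We get $D\ll\Gamma+\sqrt{\mathcal L_2}\ll\sqrt{\mathcal L}/\delta$, which is (5). ∎

## 4 An Example

**Theorem 8** *For $0<s\le1/40$,*

$$\Lambda_0(s)\ge M(s)-\frac{\pi^2}{12}s^4R(1/s)-O\big(s^5\sqrt{R(1/s)}\big).\tag{18}$$

**Proof.** We give a periodic example for each rational $\delta\le1/40$. By Lemma 1(iii), it bounds $\Lambda_0(s)$ from below for every $s>\delta$. The right side of (18) is continuous, so the theorem follows on letting $\delta$ increase to $s$.

Let $1/\delta=p/q$, with $p,q$ positive integers. Round each integer down to the lattice $\delta\mathbf Z$:

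$$z_j=\delta\lfloor j/\delta\rfloor=j-\delta\{j/\delta\}.$$

Then $z_j\in(j-\delta,j]$ and $z_{j+q}=z_j+q$. Put

$$f(t)=\pm\frac12\prod_{j=1}^q2\sin\frac{\pi(t-z_j)}q.$$

The zeros of $f$ are the $z_j$, all simple. Its frequencies are $\pi(q-2k)/q$ for $0\le k\le q$, and $|f|$ has period $q$.

The terms of frequency $\pm\pi$ depend only on the sum of the zeros $z_1,\dots,z_q$. Let $c\in(-\delta,0]$ be the mean of $z_j-j$. With the proper choice of sign,

$$f(t)=\sin\pi(t-c)+r(t),$$

where all frequencies of $r$ lie strictly between $-\pi$ and $\pi$. In particular, $r$ is orthogonal to $\operatorname{sgn}\sin\pi(t-c)$ on $[0,q]$, so

$$\int_0^q|f|\ge2q/\pi.\tag{19}$$

We estimate $r$ by the usual perturbation argument for nonharmonic sampling (compare [6]). Let $\|\cdot\|$ be the norm of $L_2[0,q]$, and let sums over $j$ run from 1 to $q$. The frequencies of $r^2$ are less than $2\pi$ in modulus, so $\sum r(j)^2=\|r\|^2$. Moreover,

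$$|r(z_j)|=|\sin\pi(z_j-c)|\le\pi\delta,\qquad\sum\big(r(j)-r(z_j)\big)^2\le\delta\|r'\|^2\le\pi^2\delta\|r\|^2.$$

As $\pi\sqrt\delta<1/2$, it follows that $\|r\|\le2\pi\delta\sqrt q$. Writing $\rho_j=\max_{[j-1,j]}|r'|$, we obtain

$$\sum\rho_j^2\ll\|r'\|^2+\|r''\|^2\ll q\delta^2.\tag{20}$$

Now sample $f$ at the points $x_n=(n+\frac12)\delta$, a translate of $\delta\mathbf Z$. The zeros of $f$ are endpoints of cells, so $f$ keeps its sign inside each cell. The identities (7) hold for exponential sums, and they give

$$M\int_0^q|f|-\delta\sum_{n=0}^{p-1}|f(x_n)|=\sum_{l\ne0}h_l\int_0^q\Big(|f(t+l)|-(-1)^lf(t+l)\operatorname{sgn}f(t)\Big)dt.\tag{21}$$

The $l$th integrand equals $2|f(t+l)|$ when $t+l$ lies between $z_{j-l}+l$ and $z_j$ for some $j$, and vanishes almost everywhere else. Both of these points lie in $(j-\delta,j]$, where $|f'|\le\pi+\rho_j$. So the $l$th integral is at most

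$$\sum_j(\pi+\rho_j)\,y_{j,l}^2,\qquad y_{j,l}=z_j-z_{j-l}-l.$$

The numbers $y_{j,l}/\delta$ take only the values $-\{l/\delta\}$ and $1-\{l/\delta\}$, and their mean over $j$ is zero. Hence

$$\sum_jy_{j,l}^2=q\delta^2\beta_l,\qquad\beta_l=\{l/\delta\}(1-\{l/\delta\}).$$

Since $|y_{j,l}|\le\delta$, (20) and Cauchy–Schwarz give $\sum_j\rho_jy_{j,l}^2\ll q\delta^3\sqrt{\beta_l}$.

Divide (21) by $\int_0^q|f|$, and use (19) and (6). The result is at most

$$\frac\pi2\,\delta^2\sum_{l\ne0}h_l\big(\pi\beta_l+O(\delta\sqrt{\beta_l})\big)=\frac{\pi^2}{12}\delta^4R(1/\delta)+O\big(\delta^5\sqrt{R(1/\delta)}\big),$$

where we used $\sum_{l\ge1}l^{-2}\sqrt{\beta_l}\ll\sqrt{R(1/\delta)}$. ∎

## 5 Optimality

No function and no measure can do appreciably better than this example.

**Theorem 9** *As $s\to0$,*

$$\Delta(s)\ge\frac{\pi^2}{12}s^4R(1/s)-O\big(s^{17/4}\log^2(1/s)\big).$$

We reduce the theorem to a statement about sequences. Its first step, minimizing separately at each distance $l$ by convexity, is the idea used by Hubbard [7] to find the ground states of charges on a lattice.

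**Lemma 10** *Let $L\ge2$, and suppose that $\zeta_j+j\theta\in\mathbf Z$ for $0\le j\le L$. Then*

$$Q\equiv\sum_{0\le i<j\le L}\frac{(\zeta_j-\zeta_i)^2}{(j-i)^2}\ge LR(\theta)-O(\sqrt L\log^2L).$$

**Proof.** We may suppose $Q\le L$. If $y=\zeta_{i+l}-\zeta_i$, then $k=y+\{l\theta\}$ is an integer, and $k(k-1)\ge0$ reads

$$y^2\ge\{l\theta\}(1-\{l\theta\})+(1-2\{l\theta\})\,y.$$

Let $Z=\max\zeta_j-\min\zeta_j$. For fixed $l$, the sum of $y$ over $0\le i\le L-l$ telescopes, and is at most $lZ$ in modulus. Therefore

$$Q\ge\sum_{l=1}^L\frac{(L+1-l)\{l\theta\}(1-\{l\theta\})-lZ}{l^2}\ge LR(\theta)-O\big((1+Z)\log L\big).$$

It remains to bound $Z$. Let $I\subset J$ be intervals of indices with $|J|\le2|I|$. The averages of $\zeta$ over them satisfy

$$(\bar\zeta_I-\bar\zeta_J)^2\le\frac1{|I||J|}\sum_{i\in I,\,j\in J}(\zeta_i-\zeta_j)^2\le\frac{|J|}{|I|}\,2Q\le4Q.$$

Any single index can be joined to $\{0,\dots,L\}$ by $O(\log L)$ such steps. So $Z\ll\sqrt L\log L$. ∎

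**Proof of Theorem 9.** Return to the setting of section 3, with $\delta$ small. Since $\pi^2R/12<1$, we may suppose $\mathcal L\le\delta^4$. Then $\Gamma\ll\delta$ by (14). Put

$$L=\lceil\delta^{-1/2}\rceil,\qquad\eta=\delta^{1/4}.$$

*Choice of blocks.* Consider a regular zero $z$ such that

$$\sum_{|n-z|\le L+3}\gamma_n\le\eta\,a(z).\tag{22}$$

The sum of $a(z)$ over the regular zeros which violate (22) is $O(L\Gamma/\eta)=O(\eta)$.

Write $a=a(z)$. By (11), (12) and (22), both $u$ and $Mf$ are within $O(\eta a)$ of $S_z$ in $C^1[z-1,z+L+1]$. So $u$ has consecutive zeros

$$z=z_0<z_1<\dots<z_L,\qquad z_j=z+j+O(\eta).$$

All of them are regular, and $a(z_j)=(1+O(\eta))a$. We call these zeros the *block* of $z$. Any one zero belongs to at most $L+1$ blocks.

Within $O(\eta)$ of $z+j$ we have $|f'|=(1+O(\eta))a$. By the second estimate in (12), $f$ has a zero $z_j'=z_j+O(\delta^2)$.

Call $z$ *typical* if it satisfies (22) and also

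$$\sum_{j<L}\ell(z_j)\le\delta^3a(z).\tag{23}$$

The sum of $a(z)$ over the zeros excluded by (23) is at most $L\mathcal L_2/\delta^3\le L\delta\ll\eta$. Thus by (17),

$$\sum_{z\ \mathrm{typical}}a(z)\ge\frac{\pi^2}2-O(\eta).\tag{24}$$

*Loss in one block.* Let $z$ be typical, and put $\zeta_j=\sum_{i<j}N(z_i)-j/\delta$. Lemma 10 applies to this sequence with $\theta=1/\delta$. By (16), (23) and Cauchy–Schwarz,

$$\sum_{j<L}|z_{j+1}-z_j-N(z_j)\delta|\ll\sqrt{L\delta^3}\ll\delta\eta.$$

Hence, for $i\ne j$ and $l=j-i$,

$$z_j'-l-z_i=\delta\big(\zeta_j-\zeta_i+O(\eta)\big).$$

Near $z_i$, the functions $\sigma(t)$ and $(-1)^lf(t+l)$ change sign in the same direction. The first does so at $z_i$, and the second at $z_j'-l=z_i+O(\eta)$. Between these two points their signs are opposite, so that

$$d_l(t)=2|f(t+l)|\ge2(1-O(\eta))\,a\,|t+l-z_j'|.$$

Integrate, and use $(y+O(\eta))^2\ge(1-\eta)y^2-O(\eta)$. This gives

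$$\int_{|t-z_i|\le1/4}d_{j-i}\ge a\delta^2\Big((1-O(\eta))(\zeta_j-\zeta_i)^2-O(\eta)\Big).$$

Now divide by $(j-i)^2$ and sum over ordered pairs. By Lemma 10,

$$\sum_{i\ne j}\frac1{(j-i)^2}\int_{|t-z_i|\le1/4}d_{j-i}\ge2La\delta^2\Big(R(1/\delta)-O(\eta\log^2L)\Big).\tag{25}$$

*Summation.* We may suppose that the last bracket is positive, since otherwise the theorem follows from $\Delta\ge0$. The intervals of radius $1/4$ about the regular zeros are disjoint, and each zero lies in at most $L+1$ blocks. Summing (25) over the typical zeros and using (24), we get

$$\sum_{l\ne0}\frac{E_l}{l^2}\ge\pi^2\delta^2\Big(R(1/\delta)-O(\eta\log^2L)\Big).$$

By (6) and (8), $\mathcal L$ is at least $\delta^2/12$ times the left side. ∎

## 6 Exact Values

Just to the left of $s=1/m$, the cosine example (3) cannot be improved. We determine the range in which this happens, up to a logarithmic factor.

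**Theorem 11** *There are absolute constants $c,C>0$ with the following property. Let $0<s\le1$, $m=\lfloor1/s\rfloor$ and $\kappa=1-ms$. If $\kappa\le cs^3$, then*

$$\Lambda(s)=M(s)\cos(\pi\kappa/2).\tag{26}$$

*That is, the best constant in (1) is then*

$$\frac\Omega2\cdot\frac{\sin(m\Omega\delta/2)}{\sin(\Omega\delta/2)}.$$

*If $\kappa\ge Cs^3\log(2/s)$, then $\Lambda(s)$ is strictly larger than the right side of (26).*

We have not computed $c$ or $C$.

**Proof.** Suppose that $\kappa\le c\delta^3$. In view of (3), we must show that $\mathcal L\ge M(1-\cos(\pi\kappa/2))$ in the setting of section 3. In the cosine example, the cells miss an interval of length $\kappa/2$ at each end of each arch. This suggests comparing $\ell(z)$ with the value at $z$ of

$$V(t)=\int_t^{t+\kappa/2}u+\int_{t+1-\kappa/2}^{t+1}u.$$

Since $S_n(t+1)=-S_n(t)$, (12) gives, for every $n$,

$$|V|+|V'|\ll\kappa^2A(n)+\kappa\gamma_n\quad\text{on }[n,n+1].\tag{27}$$

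Call $n$, and the zeros of $u$ in $[n,n+1)$, *fine* if $\gamma_n\le\eta_1\delta A(n)$. Here $\eta_1\le\eta_0$ is an absolute constant, chosen by (a) so that $|z^+-z-1|\le\delta/4$ for all fine zeros. Let $\sigma(z+)$ be the sign of $u$ just to the right of $z$. We claim that, if $c$ is small enough, every fine zero satisfies

$$\ell(z)\ge\sigma(z+)V(z)-O\big(\kappa\gamma(z)^2/a(z)\big).\tag{28}$$

If $N(z)\ne m$, then $|z^+-z-N(z)\delta|\ge\delta/2$, so (16) gives $\ell(z)\gg\delta^2a(z)$. By (27), $|V(z)|\ll c\,\delta^2a(z)$. This proves (28) in that case.

Now let $N(z)=m$. By translation and homogeneity, we may suppose that $z=0$ and $u(t)=\sin\pi t+r(t)$, where $\|r\|_{C^2[-1,2]}\ll\gamma=\gamma(z)$. Write $P=P(0)$, $U=U(0)$ and $\lambda=\sin(\pi\kappa/2)$. Then $|U|=1-\kappa$, and $u\le0$ on $U\setminus P$. Hence $\int_Uu\le\lambda(1-\kappa)+\int_P(u-\lambda)_+$, and

$$\ell(0)=\int_Pu-\int_Uu\ge\int_0^\lambda\Big(\big|\{t\in P:u(t)>y\}\big|-1+\kappa\Big)dy.$$

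Substitute $y=\sin\pi\tau$, with $0\le\tau\le\kappa/2$. The level set is an interval, and by Taylor's formula its endpoints are

$$\tau-\frac{r(\tau)}{\pi\cos\pi\tau}+O(\gamma^2),\qquad1-\tau+\frac{r(1-\tau)}{\pi\cos\pi\tau}+O(\gamma^2).$$

Therefore

$$\ell(0)\ge\int_0^{\kappa/2}\Big((\kappa-2\tau)\pi\cos\pi\tau+r(\tau)+r(1-\tau)\Big)d\tau-O(\kappa\gamma^2).$$

Integration by parts replaces the first term of the integrand by $2\sin\pi\tau$. The integral is then exactly $V(0)$, and (28) is proved. By (13), its error term is $O(\kappa\epsilon_{\lfloor z\rfloor})$.

If $n$ is not fine, then $A(n)\ll\gamma_n/\delta$, and (13) gives $\gamma_n\ll\epsilon_n/\delta$. The signs $\sigma(z+)$ alternate as $z$ runs through the sign changes of $u$ in $[n,n+1)$. So, by (27), the sum over these sign changes satisfies

$$\Big|\sum_z\sigma(z+)V(z)\Big|\le\max_{[n,n+1]}|V|+\int_n^{n+1}|V'|\ll\kappa\gamma_n\ll\kappa\epsilon_n/\delta.$$

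Combine this with (28) and (17). Grouping all the sign changes of $u$ by unit intervals, we find

$$\mathcal L_2\ge\sum_z\sigma(z+)V(z)-O(\kappa E/\delta)=-\frac12\int\sigma V'-O(\kappa E/\delta).$$

The last step is an integration by parts, valid because $V$ vanishes at infinity and $V'\in L_1$.

Now $-V'/2=T_pf$, where

$$p(\omega)=\tfrac12\big(1-e^{i\omega\kappa/2}+e^{i\omega(1-\kappa/2)}-e^{i\omega}\big)h(\omega).$$

Here $\|p\|_{C^2}\ll\kappa$ and $p(\pm\pi)=M(1-\cos(\pi\kappa/2))$. By (9) and (8),

$$\mathcal L\ge M\big(1-\cos(\pi\kappa/2)\big)+\big(\delta^2/12-O(\kappa/\delta)\big)E.$$

The coefficient of $E$ is nonnegative when $c$ is small. This proves (26).

For the last assertion, take $C$ so large that the hypothesis forces $s\le1/40$. Let $\theta=\{1/s\}=\kappa/s$, so that $\theta\ge Cs^2\log(2/s)\ge s^2$. Then

$$R(\theta)\le\sum_{l\ge1}\frac{\min(l\theta,1)}{l^2}\ll\theta\log(2/s).$$

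By Theorem 8,

$$\Delta(s)\ll s^4\big(R(\theta)+s^2\big)\ll s^4\theta\log(2/s)\le\kappa^2/C.$$

On the other hand, $M(1-\cos(\pi\kappa/2))\ge\kappa^2$. So for large $C$, $\Lambda(s)$ exceeds the right side of (26). ∎

## 7 Appendix

**Proof of Lemma 1.** For (i), enlarging $\Omega$ with $\delta$ fixed enlarges the class of functions. Enlarging $\delta$ with $\Omega$ fixed can only increase $\sup_t\mu[t,t+\delta]$.

For (ii), the counting measure of a $\delta$-separated set has mass at most 1 in each closed window of length $\delta'<\delta$. By continuity, the supremum in (ii) is at most $\Lambda(s)$.

Conversely, let $\mu[t,t+\delta]\le1$ for all $t$. By monotone convergence we may suppose that $\mu$ has compact support. For $0<y\le\mu(\mathbf R)$, put $\tau(y)=\min\{t:\mu(-\infty,t]\ge y\}$. If $t<\tau(y)$, then $\mu(t,\tau(y+1)]>1$. Hence $\tau(y+1)-\tau(y)\ge\delta$ whenever both are defined. Thus

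$$\int|f|\,d\mu=\int_0^1\sum_{n\ge0:\ y+n\le\mu(\mathbf R)}|f(\tau(y+n))|\,dy$$

is an average of sums over finite $\delta$-separated sets. Complex functions reduce to real ones through $|f|=\frac14\int_0^{2\pi}|\operatorname{Re}(e^{i\phi}f)|\,d\phi$.

For (iii), take $F=f\varphi$ with $\varphi(t)=(\sin\epsilon t/\epsilon t)^2$. If $\epsilon$ is small, then $F\in B_1(\Omega')$, and $\sum_k\varphi(t+kq)$ is constant by Poisson summation. ∎

**Proof of (4).** Put $\beta(x)=\{x\}(1-\{x\})$ and $L=\lfloor1/(q|\epsilon|)\rfloor$. For $l\le L$,

$$\beta(lp/q+l\epsilon)-\beta(lp/q)=\begin{cases}l|\epsilon|-l^2\epsilon^2,&q\mid l,\\ (1-2\{lp/q\})\,l\epsilon-l^2\epsilon^2,&q\nmid l.\end{cases}$$

Divide by $l^2$ and sum. The linear terms with $q\mid l$ give the main term of (4). The coefficients $1-2\{lp/q\}$ with $q\nmid l$ sum to zero over a period, so the other linear terms contribute $O_q(|\epsilon|)$. So do the quadratic terms and the terms with $l>L$. ∎
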